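# Exact Distributed Penalty Dynamics for Nonsmooth Strongly Monotone Games With Shared and Nonshared Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we design a distributed continuous-time $\ell_1$ penalty method for generalized games with scalar actions, a strongly monotone set-valued pseudogradient, a compact convex constraint set, and a Slater condition. The players communicate over a connected undirected graph and use no multipliers. With private and shared constraints, sufficiently large constant gains give exact, global, exponential convergence to the normalized Nash equilibrium, although costs and constraints may be nonsmooth. We then admit nonshared constraints, given as continuous bounds on a player's action that depend on the rivals' actions and vary in ranges on which the Slater condition holds. Consider the family of games obtained by shifting and clipping these bounds. The method converges on the whole family if and only if every member has a unique normalized equilibrium. The same condition is necessary for any upper semicontinuous, convex-valued differential inclusion, even a centralized one, to converge to an equilibrium locally uniformly over the family. If the bounds are Lipschitz and the equilibrium is Lipschitz in the shifts and clipping levels, constant gains give exponential convergence. No contraction or monotonicity condition is placed on the nonshared constraints.**

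***Index Terms*—Exact penalty, multiagent system, Nash equilibrium seeking, nonshared constraints, nonsmooth analysis.**

## I. Introduction

### A. Literature Review

*1) Distributed Methods for Shared Constraints:* In a generalized Nash equilibrium problem (GNEP), both the cost and the feasible set of a player depend on the other players. Distributed algorithms usually assume that the coupling constraints are shared, and enforce them through consensus on Lagrange multipliers [2], [3]. For twice differentiable data, a multiplier scheme with unbounded gains reaches an approximate equilibrium in prescribed time [4].

Sun and Hu [1] removed the multipliers by an $\ell_1$ penalty and allowed nonsmooth costs and constraints. Their centralized flow converges exactly and exponentially. Their distributed result [1, Th. 3] gives convergence to an $\eta$-neighborhood, with a gain that depends on $\eta$ and on the initial state. It also requires the penalty subgradients to be evaluated at the true joint action and selected consistently across players.

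Later penalty methods converge exactly under more regularity. The regularized flow in [5] treats affine shared constraints. The discrete-time method in [6] has an $O(1/t)$ rate for smooth nonlinear shared constraints and a Lipschitz pseudogradient. For shared linear equalities, [7] avoids the exchange of multipliers.

*2) Nonshared Constraints:* A constraint is nonshared if it restricts one player but depends on others who are free to ignore it. Such constraints are named in [1] as a potential application of penalty dynamics, but are not treated there. Penalty and augmented Lagrangian methods [8]–[10] reduce the GNEP to Nash problems that are in general nonmonotone and remain to be solved. Interior-point methods [11] are centralized and rely on smoothness and nonsingular Jacobians.

The standard linear convergence theory for the associated quasi-variational inequality is due to Nesterov and Scrimali [12]. It needs a single-valued, $L$-Lipschitz, $\rho$-strongly monotone operator, and a moving set whose projection has Lipschitz constant below $\rho/L\le1$ in the parameter. This restriction has been relaxed for special translated sets; see, e.g., [13].

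### B. Motivation and Contribution

We ask whether a distributed penalty flow can be as accurate as the centralized one, and which nonshared constraints it can handle. Under Assumptions 1–4 of Section III, the answers are as follows.

1) For the games of [1], Theorem 2 replaces the $\eta$-neighborhood in [1, Th. 3] by exact exponential convergence at the centralized rate. The gains do not depend on the initial state. No player needs the true joint action, subgradients need not be coordinated, and messages have the same size as in [1].

2) For nonshared constraints, Theorems 1 and 3 give a necessary and sufficient condition. If any regular method, in the sense of Definition 2, solves the family of shifted and clipped games, then the distributed flow does. This happens exactly when all these games have unique normalized equilibria.

3) Theorem 4 gives exponential convergence when the bounds are Lipschitz and the equilibrium is Lipschitz stable. Lemma 4 provides tests on the data that allow a cost to be nonsmooth in its owner's action. Section VI shows that the result extends beyond the contraction regime of [12].

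Several ingredients are borrowed. Signum coupling was used for distributed optimization in [14] and [15], with exponential convergence for nonsmooth costs in [15], and for games in [16]. Stabilization by a hierarchy of speeds goes back to Fisher and Fuller [17], and our tracking argument follows the pattern of Borkar [18]. Uniqueness under all shifts is a classical notion in complementarity theory [19]. The decomposition in case 3) of Lemma 4 is the proximity technique of [20]. The new point in Theorem 3 is that uniqueness alone supplies the stability needed at every time scale, and that it cannot be dispensed with.

## II. Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$, $e_i$ is the $i$th unit vector, and $[a]_+=\max\{a,0\}$. The median of three numbers is $\operatorname{med}$, and $\operatorname{sat}_\alpha(a)=\operatorname{med}(-\alpha,a,\alpha)$. For an index set $A$, the vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. The symbols $\partial$ and $\operatorname{haus}$ denote the convex subdifferential and the Hausdorff distance. A set-valued map is called *regular* if it is upper semicontinuous with nonempty compact convex values.

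We use four standard facts.

- **(F1)** A monotone map with nonempty values on $\mathbb R^N$ is bounded on bounded sets [21].
- **(F2)** A variational inequality with a regular map on a nonempty compact convex set has a solution [22].
- **(F3)** For a fixed matrix, the distance to a nonempty polyhedron is at most a constant times the constraint violation, uniformly in the right-hand side [23].
- **(F4)** A differential inclusion with a regular right-hand side has local solutions, which extend as long as they stay bounded. A uniform limit of solutions on a compact interval is a solution [24].

## III. Problem Formulation

The players $\mathcal V=\{1,\dots,N\}$ communicate over a connected undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Player $i$ has action $x_i\in\mathbb R$ and cost $f_i:\mathbb R^N\to\mathbb R$. The set $\Omega\subset\mathbb R^N$ is defined by finitely many private inequalities $g(x_i)\le0$, shared inequalities $g(x)\le0$, and shared equalities $h(x)=0$.

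The players in a subset $\mathcal J$ also have nonshared constraints. Constraints that are convex in a scalar action confine it to an interval, so we describe them by two endpoints. Each endpoint is a constant or one of $m$ continuous functions $B_1,\dots,B_m:\mathbb R^N\to\mathbb R$. The two endpoints may coincide, which gives an equality. Each $B_k$ belongs to one player and does not depend on that player's action. Let $\mathcal K_i$ be the set of indices belonging to player $i$.

For $b\in\mathbb R^m$ and $i\in\mathcal J$, let $I_i(b)$ be the closed segment joining the endpoints of player $i$ when each $B_k$ is replaced by $b_k$. Put $I_i(b)=\mathbb R$ for $i\notin\mathcal J$, and

$$\Omega(b)=\{z\in\Omega\mid z_i\in I_i(b),\ i\in\mathcal V\}.$$

Bound $k$ operates in a compact interval $C_k$, and $\mathcal C=\prod_kC_k$. A *calibration* $\pi=(s,\underline a,\overline a)$ consists of shifts $s_k\in\mathbb R$ and clipping levels $\underline a_k\le\overline a_k$ in $C_k$. It defines the bounds

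$$T^\pi_k(x)=\operatorname{med}\big(\underline a_k,\ B_k(x)+s_k,\ \overline a_k\big)\tag{1}$$

and the game

$$\Gamma(\pi):\qquad\min_{x_i}f_i(x)\quad\text{s.t.}\quad x\in\Omega,\quad x_i\in I_i(T^\pi(x)).\tag{2}$$

Let $\Pi$ be the set of calibrations. The *nominal* calibration has $s=0$ and $[\underline a_k,\overline a_k]=C_k$. If $B_k(\Omega)\subset C_k$, it gives $T_k^\pi=B_k$ on $\Omega$.

*Assumption 1:* Each function $f_i(\cdot,x_{-i})$ is convex.

*Assumption 2:* The functions $g$ are real-valued and convex, the functions $h$ are affine, and $\Omega$ is compact.

*Assumption 3:* There is $\rho>0$ such that $F(x)=\prod_i\partial_{x_i}f_i(x)$ satisfies $\langle r-r',x-x'\rangle\ge\rho\|x-x'\|^2$ for all $x,x'\in\mathbb R^N$, $r\in F(x)$, and $r'\in F(x')$.

*Assumption 4:* For each $b\in\mathcal C$, the set $\Omega(b)$ contains a point at which all nonaffine inequalities $g\le0$ are strict.

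*Remark 1:* The case $\mathcal J=\emptyset$, $m=0$ is the problem of [1]. Assumptions 1–3 are then the assumptions made there, and Assumption 4 follows from the strong Slater condition of [1, Th. 3].

## IV. Centralized Analysis and a Necessary Condition

### A. Normalized Nash Equilibria

*Lemma 1:* Under Assumptions 1 and 3, $F$ is regular and bounded on bounded sets.

*Proof:* The values of $F$ are products of nonempty compact intervals, and (F1) gives boundedness. It remains to show that the graph is closed. A limit $(z,r)$ of points of the graph satisfies $\langle r-r',z-z'\rangle\ge0$ whenever $r'\in F(z')$. Let $z'$ differ from $z$ in coordinate $i$ only. Maximal monotonicity of the subdifferential of $f_i(\cdot,z_{-i})$ then gives $r_i\in\partial_{x_i}f_i(z)$. ■

By (F2) and strong monotonicity, each $b\in\mathcal C$ determines a unique $S(b)\in\Omega(b)$ such that, for some $r^b\in F(S(b))$,

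$$\langle r^b,z-S(b)\rangle\ge0\qquad\forall z\in\Omega(b).\tag{3}$$

*Definition 1:* A point $x$ is a *normalized Nash equilibrium* of $\Gamma(\pi)$ if

$$x=S(T^\pi(x)).\tag{4}$$

Every feasible unilateral deviation from such a point lies in $\Omega(T^\pi(x))$. Hence, by (3) and convexity, $x$ is a Nash equilibrium of (2). If there are no shared constraints, the sets $\Omega(b)$ are products and every Nash equilibrium satisfies (4). If $\mathcal J=\emptyset$, Definition 1 gives the normalized equilibrium of [1].

### B. Uniform Exactness of the Penalty Functions

Assign each private constraint to its owner, and each shared constraint to at least one player who knows it. Define

$$P_i(z)=\sum[g(z)]_++\sum|h(z)|,\qquad D_i(z_i,b)=\operatorname{dist}(z_i,I_i(b)),\tag{5}$$

where the sums run over the constraints assigned to $i$. Let $P=\sum_iP_i$ and $D=\sum_iD_i$. Then $|D(z,b)-D(z,v)|\le N\|b-v\|_\infty$.

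Fix $z^\circ\in\Omega$, let $R=1+\sqrt N\operatorname{diam}\Omega$, and let $Z$ be the closed ball of radius $R$ about $z^\circ$. Let $M>0$ bound the norms of the elements of $F(Z)$.

*Lemma 2:* Under Assumptions 1–4, $S$ is continuous on $\mathcal C$, and there is $\Lambda\ge1$ such that, for $z\in Z$ and $b\in\mathcal C$,

$$\operatorname{dist}(z,\Omega)\le\Lambda P(z),\qquad\operatorname{dist}(z,\Omega(b))\le\Lambda\big(P(z)+D(z,b)\big).\tag{6}$$

If $\alpha\ge M\Lambda$, then for all $z\in\Omega$, $b,v\in\mathcal C$, $r\in F(z)$, and $d\in\partial_zD(z,b)$,

$$\langle r+\alpha d,z-S(v)\rangle\ge\rho\|z-S(v)\|^2-2\alpha N\|b-v\|_\infty.\tag{7}$$

*Proof:* Given in Appendix A. ■

In particular, Brouwer's theorem shows that every $\Gamma(\pi)$ has a normalized Nash equilibrium.

### C. A Necessary Condition for Convergence

The next definition allows centralized information, auxiliary states, time-varying gains, and sliding modes.

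*Definition 2:* A *regular method* is a finite-dimensional inclusion $\dot\xi\in\mathcal H(t,\xi,\pi)$ with a fixed initial state and an output in $\mathbb R^N$ that is a continuous function of $\xi$. The map $\mathcal H$ is regular jointly in its arguments. The solutions are bounded on bounded time intervals, uniformly for $\pi$ in compact sets.

The method *solves the family* (2) if, for each $\pi$, the output converges to a normalized Nash equilibrium $x^\pi$ of $\Gamma(\pi)$, uniformly over all solutions and over $\pi$ in compact subsets of $\Pi$.

The method is thus free to select one equilibrium among several. The following result shows that no such selection is possible.

*Theorem 1:* Let Assumptions 1–4 hold. If some regular method solves the family (2), then every $\Gamma(\pi)$ has exactly one normalized Nash equilibrium.

*Proof:* Given in Appendix B. ■

## V. Distributed Approach and Convergence

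### A. Dynamical System

Player $i$ keeps an estimate $y_i\in\mathbb R^N$ of the joint action and plays $x_i=y_{ii}$. It also keeps private scalars $b_k$, $k\in\mathcal K_i$, with $b_k(0)\in C_k$. Only $y_i$ is transmitted. The seeking law is

$$\begin{aligned}\dot y_i&=-N\big(\operatorname{sat}_\alpha(r_i)+\alpha d_i\big)e_i-\beta p_i-c\sum_{j\in\mathcal N_i}\operatorname{sgn}(y_i-y_j),\\ \dot b_k&=\varepsilon(t)^k\big(T_k^\pi(y_i)-b_k\big),\qquad k\in\mathcal K_i.\end{aligned}\tag{8}$$

Here $r_i\in\partial_{x_i}f_i(y_i)$, $d_i\in\partial_{x_i}D_i(x_i,b)$, and $p_i\in\partial P_i(y_i)$ are arbitrary subgradients. The signum acts componentwise, and $\varepsilon(t)\in(0,1]$ is continuous. Unlike in [1], a player applies the full subgradient of its penalty to its full estimate.

A *solution* of (8) is a locally absolutely continuous function that satisfies it almost everywhere, with the signum terms replaced by vectors $\nu_{ij}=-\nu_{ji}\in\partial\|\cdot\|_1(y_i-y_j)$. By Lemma 1, this inclusion has a regular right-hand side. It therefore contains all Filippov solutions, for any measurable choice of subgradients. Since $T^\pi$ takes values in $\mathcal C$, we have $b(t)\in\mathcal C$ for all $t$.

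To specify the gains, let $y^\circ=\mathbf 1\otimes z^\circ$ and

$$Q_0(y)=\sum_{\{i,j\}\in\mathcal E}\|y_i-y_j\|_1,\qquad Q(y)=Q_0(y)+\sum_iP_i(y_i).$$

The zeros of $Q$ are the points $\mathbf 1\otimes z$ with $z\in\Omega$. Hence $q=\min\{Q(y)/R:\|y-y^\circ\|=R\}$ is positive. Let $G\ge1$ bound the norms of the subgradients of all $P_i$ on $Z$. We require

$$\alpha\ge M\Lambda,\qquad\beta>2\alpha N^{3/2}\max\{\Lambda,1/q\},\qquad c>N(2N\alpha+\beta G).\tag{9}$$

These conditions involve neither the initial state nor $\pi$.

*Lemma 3:* Let Assumptions 1–4 and (9) hold. Every solution of (8) extends to $[0,\infty)$ and satisfies $\|y(t)-y^\circ\|\le\max\{R,\|y(0)-y^\circ\|\}$. There is a time $t_0$ after which $y_1=\dots=y_N=x\in\Omega$. This time can be chosen uniformly for $y(0)$ in a bounded set, independently of $\pi$, $b(0)$, and $\varepsilon$. For almost all $t\ge t_0$ and all $v\in\mathcal C$,

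$$\langle\dot x,x-S(v)\rangle\le-\rho\|x-S(v)\|^2+2\alpha N\|b-v\|_\infty.\tag{10}$$

*Proof:* Given in Appendix C. ■

### B. Private and Shared Constraints

*Theorem 2:* Let $\mathcal J=\emptyset$, let Assumptions 1–4 and (9) hold, and let $x^*$ be the normalized Nash equilibrium. From every initial state, every solution of (8) satisfies $y_i(t)=x(t)\in\Omega$ for all $i$ and

$$\|x(t)-x^*\|\le e^{-\rho(t-t_0)}\operatorname{diam}\Omega\tag{11}$$

for all $t\ge t_0$, where $t_0$ is given by Lemma 3.

*Proof:* There are no variables $b$, so (10) reads $\langle\dot x,x-x^*\rangle\le-\rho\|x-x^*\|^2$. Integrate from $t_0$. ■

*Remark 2:* The exponent $\rho$ is the one obtained for the centralized flow in [1, Th. 1]. No Lipschitz condition on $F$ is used. The price is that the linear estimator of [1] is replaced by a discontinuous coupling. The results concern the ideal continuous-time system, without sampling or delay.

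### C. Nonshared Constraints

The main result is the following characterization.

*Theorem 3:* Let $m\ge1$, and let Assumptions 1–4 and (9) hold. The following statements are equivalent.

a) Every game $\Gamma(\pi)$, $\pi\in\Pi$, has a unique normalized Nash equilibrium.

b) For each $\pi$ there is a normalized Nash equilibrium $x^\pi$ of $\Gamma(\pi)$ such that all solutions of (8) with $\varepsilon(t)=(1+t)^{-1/m}$ satisfy $y_i(t)\to x^\pi$ for all $i$. The convergence is uniform over solutions with $y(0)$ in a bounded set and $\pi$ in a compact set.

c) Some regular method solves the family (2).

*Proof:* Given in Appendix D. ■

A quantitative form of a) gives a rate. Call the family *Lipschitz stable* if there is $K$ such that

$$\|x-x'\|\le K\|\pi-\pi'\|_\infty\tag{12}$$

whenever $x$ and $x'$ are normalized Nash equilibria of $\Gamma(\pi)$ and $\Gamma(\pi')$, respectively.

*Theorem 4:* Let $m\ge1$, and let Assumptions 1–4 and (9) hold. Suppose that the functions $B_k$ are Lipschitz on $\Omega$ and that the family is Lipschitz stable. Then there are $\varepsilon^*,\mu>0$, independent of $\pi$ and of the initial state, such that for each constant $\varepsilon\in(0,\varepsilon^*]$ every solution of (8) satisfies

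$$\max_i\|y_i(t)-x^\pi\|=O\big(e^{-\mu\varepsilon^mt/2}\big).$$

*Proof:* Given in Appendix E. ■

*Remark 3:* Neither $K$ nor the Lipschitz constants of the $B_k$ need to be small, but the guaranteed exponent deteriorates quickly with $m$. Theorem 3 gives no rate. Its necessity part concerns the whole family and locally uniform convergence. It does not exclude methods that solve a single game or converge nonuniformly.

### D. Conditions on the Data

Suppose that, for all $x,z\in\mathbb R^N$,

$$\sum_i\operatorname{haus}\big(\partial_{x_i}f_i(x),\ \partial_{x_i}f_i(x_i,x_{-i}+z_{-i})\big)^2\le\theta^2\|z\|^2,\tag{13}$$

$$\sum_{i:\,\mathcal K_i\neq\emptyset}\ \max_{k\in\mathcal K_i}|B_k(x+z)-B_k(x)|^2\le\ell^2\|z\|^2.\tag{14}$$

Condition (13) measures only the interaction between players. It is preserved when any real-valued convex function of $x_i$ is added to $f_i$.

If the shared constraints are affine, let $W$ have their gradients as rows. Consider the finitely many cones obtained by requiring each entry of $(u,Wu)$ to be nonnegative, nonpositive, or zero. Let $\chi$ be the largest value of $\|u\|/\min\{|u_i|:u_i\ne0\}$ on their extreme rays. For a single constraint on $\sum_ix_i$, one has $\chi\le\sqrt2$.

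*Lemma 4:* Under Assumptions 1–4, (13), and (14), the family is Lipschitz stable in each of the following cases.

1) No shared constraint involves a player in $\mathcal J$, and $\ell\sqrt{1+\theta^2/\rho^2}<1$.

2) No shared constraint involves a player in $\mathcal J$, and each $i\in\mathcal J$ owns exactly one function $B_{k(i)}$. The map with components $\psi_i(x)=x_i-B_{k(i)}(x)$, $i\in\mathcal J$, is $\sigma$-strongly monotone in $(x_i)_{i\in\mathcal J}$ for all values of the other actions, and $\theta\ell<\rho\sigma$.

3) The shared constraints are affine, and $\ell\chi\sqrt{|\mathcal J|}\,(1+\theta/\rho)<1$.

*Proof:* Given in Appendix F. ■

## VI. Examples

The examples are analytic. All interval constraints are written as affine inequalities, so Assumption 4 reduces to feasibility.

*Example 1 (Direct penalization fails):* Let $\kappa>4$ and

$$f_1=\tfrac12x_1^2+\kappa x_1x_2,\qquad f_2=\tfrac12x_2^2+\kappa x_2(x_3-x_1),\qquad f_3=\tfrac12x_3^2-\kappa x_2x_3,$$

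so that $\rho=1$. Take $\Omega=[-1,1]\times[-2,2]^2$. Player 1 alone has the constraint $x_1=B_1(x)=x_2/2$, with $C_1=[-1,1]$. Then

$$S(b)=\Big(b,\ \frac{\kappa b}{1+\kappa^2},\ \frac{\kappa^2b}{1+\kappa^2}\Big).$$

The map $T^\pi\circ S$ is $\frac14$-Lipschitz in $b$ and $1$-Lipschitz in $\pi$, so Theorem 4 applies.

Now add $\alpha|x_1-x_2/2|$ to $f_1$ and run the centralized subgradient flow, as the approach of [1] would suggest. Near the equilibrium $0$, this flow has solutions that slide on $x_1=x_2/2$ and obey

$$\dot x_2=(\kappa/2-1)x_2-\kappa x_3,\qquad\dot x_3=\kappa x_2-x_3.$$

The trace is $\kappa/2-2>0$. Thus, the equilibrium is unstable for every $\alpha>0$.

*Example 2 (No contraction):* Let $N=3$, $f_i=x_i^2/2$, and $\Omega=\mathcal C=[-1,1]^3$. Player $i$ has the constraint $x_i=T_i^\pi(x)$, where $B_i(x)=-\kappa x_{i+1}$, indices are cyclic, and $\kappa>2$. Here $S(b)=b$. Eliminating $x_2$ and $x_3$ from (4) gives $x_1=\Psi_\pi(x_1)$, where $\Psi_\pi$ is nonincreasing in $x_1$ and uniformly Lipschitz in $\pi$. Hence (12) holds and Theorem 4 applies.

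At the nominal equilibrium, the Jacobian of $T^\pi\circ S$ has eigenvalues $-\kappa$ and $\kappa e^{\pm\mathrm i\pi/3}$. This map is therefore not a contraction in any norm. Moreover, the single-speed flow $\dot b=\varepsilon(T^\pi(S(b))-b)$ is unstable for every $\varepsilon>0$.

*Example 3 (Individual emission caps):* Consider six firms with $x_i\in[0,10]$ and

$$f_i(x)=E_i(x_i)-\Big(3-0.02\sum_jx_j\Big)x_i,$$

where each $E_i$ is $0.15$-strongly convex and possibly nonsmooth. Firm $i$ must satisfy $0\le x_i\le T_i^\pi(x)$, with $B_i(x)=10-\frac14\sum_{j\ne i}x_j$ and $C_i=[0,10]$. We may take $\rho=0.17$, $\theta=0.1$, $\sigma=0.75$, and $\ell=1.25$. Since $\theta\ell=0.125<0.1275=\rho\sigma$, case 2) of Lemma 4 and Theorem 4 give exponential convergence, although $\ell>1$.

## VII. Conclusion

For the nonsmooth strongly monotone games of [1], a distributed penalty flow attains the exact exponential convergence of the centralized one. With one private scalar per nonshared bound, the same flow solves every family of shifted and clipped games, under Assumptions 1–4, that any regular method can solve. The proof uses the interval form of the nonshared constraints. General nonshared constraints on vector actions are not covered.

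## Appendix

### A. Proof of Lemma 2

Let $E(b)\supset\Omega(b)$ be the polyhedron defined by the affine constraints and by $z_i\in I_i(b)$, $i\in\mathcal V$. Only its right-hand side depends on $b$. By (F3), there is $H$ such that

$$\operatorname{dist}(z,E(b))\le H\big(P(z)+D(z,b)\big)\qquad\forall z\in\mathbb R^N,\ b\in\mathcal C.$$

If all constraints are affine, this is the second bound in (6).

Otherwise, let $\bar g$ be the maximum of the nonaffine constraint functions. The point supplied by Assumption 4 for $b$ lies within $HN\|b-v\|_\infty$ of $E(v)$. By continuity of $\bar g$ and compactness of $\mathcal C$, there is $\delta>0$ such that every $E(b)$ contains a point $z^b$ with $\bar g(z^b)\le-\delta$. Note that $z^b\in\Omega$.

For $z\in Z$, let $z'$ be its projection onto $E(b)$ and let $\gamma=[\bar g(z')]_+$. Since $\|z'-z^b\|\le\|z-z^b\|\le2R$, the points $z$ and $z'$ lie in a fixed ball. If $L_g$ is a Lipschitz constant of $\bar g$ there, then $\gamma\le P(z)+L_g\|z-z'\|$. By convexity, the point $z'+\frac{\gamma}{\gamma+\delta}(z^b-z')$ belongs to $\Omega(b)$, and it lies within $2R\gamma/\delta$ of $z'$. This proves the second bound in (6). The same argument without the intervals proves the first.

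For $z\in\Omega$, apply (3) at the projection of $z$ onto $\Omega(v)$ and use (6):

$$\langle r^v,z-S(v)\rangle\ge-M\Lambda D(z,v).\tag{15}$$

Convexity gives

$$\langle d,z-S(v)\rangle\ge D(z,b)-D(S(v),b)\ge D(z,v)-2N\|b-v\|_\infty.$$

Together with (15) and Assumption 3, this yields (7).

Finally, put $z=S(b)$ in (15), and add the same inequality with $b$ and $v$ exchanged. We obtain $\rho\|S(b)-S(v)\|^2\le2M\Lambda N\|b-v\|_\infty$, so $S$ is continuous. ■

### B. Proof of Theorem 1

We first show that the selected equilibrium $x^\pi$ is continuous in $\pi$. Let $\pi_n\to\pi$ and $\eta>0$. Choose $t$ such that, for the calibrations $\pi,\pi_1,\pi_2,\dots$, every output at time $t$ is within $\eta$ of its limit.

Take a solution $\xi_n$ for each $\pi_n$. These solutions are uniformly bounded and uniformly Lipschitz on $[0,t]$. Regard time and the calibration as additional states. By the Arzelà–Ascoli theorem and (F4), every subsequence has a further subsequence converging uniformly to a solution for $\pi$, and this solution extends to $[0,\infty)$. Therefore $\limsup_n\|x^{\pi_n}-x^\pi\|\le2\eta$, which proves continuity.

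Now fix the clipping levels and index the calibrations by $s$ alone. Let $\bar x$ be any normalized equilibrium for a shift $\bar s$. With $B=(B_1,\dots,B_m)$, the map

$$s\mapsto\bar s+B(\bar x)-B(x^s)$$

is continuous on $\mathbb R^m$ and has bounded range. By Brouwer's theorem, it has a fixed point $s$, that is,

$$s+B(x^s)=\bar s+B(\bar x).\tag{16}$$

Then $T^s(x^s)=T^{\bar s}(\bar x)$, and (4) gives $x^s=\bar x$. Substitution into (16) gives $s=\bar s$. Hence $\bar x=x^{\bar s}$. ■

### C. Proof of Lemma 3

Antisymmetry of the vectors $\nu_{ij}$ gives, for every $z\in\mathbb R^N$,

$$\sum_i\sum_{j\in\mathcal N_i}\langle\nu_{ij},y_i-z\rangle=Q_0(y).$$

*Step 1 (Boundedness).* Let $V_1=\|y-y^\circ\|$. The first term of $\dot y_i$ has norm at most $2N\alpha$. Also, $\langle p_i,y_i-z^\circ\rangle\ge P_i(y_i)$ and $c\ge\beta$. Thus

$$V_1\dot V_1\le2\alpha N^{3/2}V_1-\beta Q(y).$$

Since $Q$ is convex and $Q(y^\circ)=0$, we have $Q(y)\ge qV_1$ when $V_1\ge R$. In that region, $\dot V_1\le2\alpha N^{3/2}-\beta q<0$. This proves the stated bound and global existence. After a finite time, $V_1\le R$ permanently. From then on all $y_i$ lie in $Z$, and the saturation is inactive because $\alpha\ge M$.

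*Step 2 (Consensus).* Let $\bar y$ be the mean of the $y_i$ and $V_2=\|y-\mathbf 1\otimes\bar y\|$. Connectivity gives $\|y_i-\bar y\|\le Q_0(y)$, so $V_2\le\sqrt NQ_0(y)$. After Step 1, whenever $V_2>0$,

$$\dot V_2\le\sqrt N(2N\alpha+\beta G)-c/\sqrt N<0.$$

Hence $V_2$ reaches zero in finite time and stays there. Averaging (8) then gives

$$\dot x=-r-\alpha d-(\beta/N)p,\qquad r\in F(x),\quad d\in\partial_xD(x,b),\quad p\in\partial P(x).\tag{17}$$

*Step 3 (Feasibility).* Let $V_3=\operatorname{dist}(x,\Omega)$. Since $\|r+\alpha d\|\le2\alpha\sqrt N$, convexity of $P$ and (6) give

$$V_3\dot V_3\le2\alpha\sqrt NV_3-\frac\beta NP(x)\le\Big(2\alpha\sqrt N-\frac{\beta}{N\Lambda}\Big)V_3.$$

The coefficient is negative by (9), so $V_3$ reaches zero in finite time and stays there.

The three rates of decrease are constants, and Steps 2 and 3 start with $V_2,V_3\le R$. This gives the uniformity of $t_0$. For $t\ge t_0$, we have $\langle p,x-S(v)\rangle\ge P(x)-P(S(v))=0$. Thus, (10) follows from (17) and (7). ■

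### D. Proof of Theorem 3

By Lemma 3, system (8) with a fixed initial state is a regular method, so b) implies c). Theorem 1 shows that c) implies a).

Assume a). The point $x^\pi$ is the unique fixed point in the compact set $\Omega$ of a map that is jointly continuous in $(x,\pi)$. It is therefore continuous in $\pi$.

*Step 1 (Partially frozen games).* For $0\le k\le m$ and $b\in\mathcal C$, let $\pi[k,b]$ be obtained from $\pi$ by setting $\underline a_j=\overline a_j=b_j$ for all $j>k$. Write $X_k(b)=x^{\pi[k,b]}$, so that $X_0=S$ and $X_m=x^\pi$. For $k\ge1$, define

$$u_k(b)=T_k^\pi(X_k(b)),\qquad\phi_k(b)=b_k-T_k^\pi(X_{k-1}(b)).$$

These functions are jointly continuous in $(b,\pi)$. The functions $X_k$ and $u_k$ depend on $b$ only through $b_{k+1},\dots,b_m$. We claim that

$$\phi_k(b)=0\iff b_k=u_k(b),\qquad\text{and in that case }X_{k-1}(b)=X_k(b).\tag{18}$$

The bounds defined by $\pi[k-1,b]$ and $\pi[k,b]$ agree at every point $z$ with $T_k^\pi(z)=b_k$. If $\phi_k(b)=0$, then $z=X_{k-1}(b)$ is such a point. If $b_k=u_k(b)$, then $z=X_k(b)$ is such a point. In either case, $z$ satisfies (4) for both games. Uniqueness gives $X_{k-1}(b)=X_k(b)$, and (18) follows.

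As a function of $b_k\in C_k$, $\phi_k$ is continuous, nonpositive at the left end, and nonnegative at the right end. By (18), its only zero is $u_k(b)$. The intermediate value theorem gives

$$\operatorname{sgn}\phi_k(b)=\operatorname{sgn}\big(b_k-u_k(b)\big).\tag{19}$$

*Step 2 (The fastest scale).* Restrict $\pi$ to a compact set and $y(0)$ to a bounded set. Below, $o(1)$ denotes a quantity that tends to zero as $t\to\infty$, uniformly over the corresponding solutions. Let $\Delta>0$ bound the lengths of the intervals $C_k$. We prove by induction that

$$x(t)-X_k(b(t))=o(1),\qquad k=0,\dots,m.\tag{20}$$

Fix $\tau_0>0$ and take $t\ge t_0+\tau_0$. On $[t-\tau_0,t]$, we have $\|b-b(t)\|_\infty\le\tau_0\Delta\,\varepsilon(t-\tau_0)$. Integrating (10) with $v=b(t)$ gives

$$\|x(t)-S(b(t))\|^2\le e^{-2\rho\tau_0}(\operatorname{diam}\Omega)^2+\frac{2\alpha N}{\rho}\tau_0\Delta\,\varepsilon(t-\tau_0).$$

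Letting $t\to\infty$ and then $\tau_0\to\infty$ proves (20) for $k=0$.

*Step 3 (Induction).* Suppose that (20) holds for $k-1$. Use the time $\tau=\int_0^t\varepsilon^k$, which tends to infinity because $\varepsilon(t)^k\ge1/(1+t)$. Uniform continuity of $B_k$ on $\Omega$ gives

$$\frac{db_k}{d\tau}=-\phi_k(b)+o(1),\qquad\Big|\frac{db_j}{d\tau}\Big|\le\Delta\,\varepsilon\quad(j>k).\tag{21}$$

Fix $\eta>0$. By (19) and compactness, there is $\lambda>0$ such that $|\phi_k(b)|\ge2\lambda$ whenever $|b_k-u_k(b)|\ge\eta$.

Consider a window of $\tau$-length $\Delta/\lambda$, and let $\bar u$ be the value of $u_k(b)$ at its end. If the window is late enough, the error term in (21) is at most $\lambda$ in magnitude throughout it. By the second part of (21) and uniform continuity, we also have $|u_k(b)-\bar u|\le\eta$ throughout it.

Consequently, by (19), $|b_k-\bar u|$ decreases at rate at least $\lambda$ whenever it is at least $2\eta$. It starts at most at $\Delta$, so it is at most $2\eta$ at the end of the window. Hence $b_k-u_k(b)=o(1)$. By (18) and uniform continuity, $X_{k-1}(b)-X_k(b)=o(1)$, which completes the induction.

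The case $k=m$ of (20), together with Lemma 3, is statement b). ■

### E. Proof of Theorem 4

Inequality (12) implies uniqueness, so Step 1 of Appendix D applies. Let $\ell$ be a common Lipschitz constant of the $B_k$ on $\Omega$. With respect to $\|b\|_\infty$, the maps $X_k$ are $K$-Lipschitz and the maps $u_k$ are $\ell K$-Lipschitz.

We first sharpen (19). Fix $b$ and write $\phi=\phi_k(b)$. Form $\pi'$ from $\pi[k,b]$ by adding $\phi$ to $s_k$, $\underline a_k$, and $\overline a_k$, and then projecting the last two numbers onto $C_k$. Then $T_k^{\pi'}$ is the projection of $T_k^\pi+\phi$ onto $C_k$, so it equals $b_k$ at $X_{k-1}(b)$. Thus $X_{k-1}(b)$ is the normalized equilibrium of $\Gamma(\pi')$. By (12), $\|X_{k-1}(b)-X_k(b)\|\le K|\phi|$, and therefore

$$|b_k-u_k(b)|\le(1+\ell K)|\phi_k(b)|.\tag{22}$$

For $t\ge t_0$, define the locally absolutely continuous errors

$$\zeta_0=\|x-S(b)\|,\qquad\zeta_k=|b_k-u_k(b)|\quad(1\le k\le m),\qquad\zeta=\sum_{k=0}^m\zeta_k.$$

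By (18), $\|X_{j-1}(b)-X_j(b)\|\le K\zeta_j$. Hence

$$\|x-X_k(b)\|\le\zeta_0+K\sum_{j=1}^k\zeta_j,\qquad|\dot b_k|\le\varepsilon^k\big(\zeta_k+\ell\|x-X_k(b)\|\big).\tag{23}$$

Inequality (10) with $v=b(t)$ gives

$$\dot\zeta_0\le-\rho\zeta_0+K\|\dot b\|_\infty.$$

For $k\ge1$, (8), (19), and (22) give

$$\dot\zeta_k\le\varepsilon^k\Big(-\frac{\zeta_k}{1+\ell K}+\ell\|x-X_{k-1}(b)\|\Big)+\ell K\max_{j>k}|\dot b_j|,$$

where the last term is absent for $k=m$. These inequalities also hold almost everywhere on the set where the error concerned vanishes, since its derivative is zero there.

Put $\mu=\min\{\rho,1/(1+\ell K)\}$. By (23), there is $L>0$, depending only on $K$ and $\ell$, such that

$$\varepsilon^{-k}\dot\zeta_k\le-\mu\zeta_k+L\sum_{j<k}\zeta_j+L\varepsilon\zeta,\qquad k=0,\dots,m.$$

Choose $\delta=\min\{1/2,\mu/(8L)\}$ and $\varepsilon^*=\delta^{m+1}$. For $\varepsilon\le\varepsilon^*$, the function $V=\sum_{k=0}^m\delta^k\varepsilon^{-k}\zeta_k$ satisfies

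$$\dot V\le\sum_{j=0}^m\big(-\mu\delta^j+2L\delta^{j+1}+2L\varepsilon\big)\zeta_j\le-\frac\mu2\sum_{j=0}^m\delta^j\zeta_j\le-\frac{\mu\varepsilon^m}2V.$$

The conclusion follows from (23) with $k=m$ and Lemma 3. ■

### F. Proof of Lemma 4

Let $x,x'$ be normalized equilibria for $\pi,\pi'$. Write $b=T^\pi(x)$, $b'=T^{\pi'}(x')$, $v=x'-x$, and $\omega=\|\pi-\pi'\|_\infty$. Let $A\subset\mathcal J$ consist of the indices $i$ for which either $x_i+tv_i\notin I_i(b)$ for all $t>0$, or $x_i'-tv_i\notin I_i(b')$ for all $t>0$.

*Step 1 (Coordinates in $A$).* Let $i\in A$ and $v_i>0$. Then $x_i$ is the upper end of $I_i(b)$, or $x_i'$ is the lower end of $I_i(b')$. In the first case, take the endpoint that is larger at $b'$. In the second, take the endpoint that is smaller at $b$. Either way, we obtain $k\in\mathcal K_i$ with $b_k\le x_i<x_i'\le b_k'$. The case $v_i<0$ is symmetric. By (1), for each $i\in A$ and some $k\in\mathcal K_i$,

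$$|v_i|\le\big[\operatorname{sgn}(v_i)\big(B_k(x')-B_k(x)\big)\big]_++\omega.\tag{24}$$

In particular,

$$\|v_A\|\le\ell\|v\|+\sqrt N\omega.\tag{25}$$

*Step 2 (A splitting estimate).* Suppose that $v=w+z$, where $w_A=0$, $w_iz_i\ge0$ for all $i$, and $x+w,\ x'-w\in\Omega$. We claim that

$$\rho\|w\|\le\theta\|z\|.\tag{26}$$

Each $w_i$ lies between $0$ and $v_i$. Hence $x+tw\in\Omega(b)$ and $x'-tw\in\Omega(b')$ for small $t>0$. With $r=r^b$ and $r'=r^{b'}$, (3) gives $\langle r'-r,w\rangle\le0$.

Let $x''=x+w=x'-z$. By (13), there are $\tilde r_i\in\partial_{x_i}f_i(x_i',x''_{-i})$ with $\|\tilde r-r'\|\le\theta\|z\|$. Choose $r''\in F(x'')$ with $r_i''=\tilde r_i$ whenever $z_i=0$. Convexity in $x_i$ gives $(\tilde r_i-r_i'')z_i\ge0$, and hence $(\tilde r_i-r_i'')w_i\ge0$ for all $i$. Therefore

$$\rho\|w\|^2\le\langle r''-r,w\rangle\le\langle\tilde r-r,w\rangle\le\langle\tilde r-r',w\rangle\le\theta\|z\|\|w\|,$$

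which proves (26).

*Case 1).* The set $\Omega$ is a product of intervals in the coordinates $\mathcal J$ with a set in the other coordinates. Thus $z=v_A$ is admissible in Step 2. Since $w$ and $z$ are orthogonal, $\|v\|\le\sqrt{1+\theta^2/\rho^2}\,\|v_A\|$. Combining this with (25) proves (12).

*Case 2).* Let $A'=\{i\in A:|v_i|>\omega\}$. The same splitting gives

$$\|v-v_{A'}\|\le\frac\theta\rho\|v_{A'}\|+\Big(1+\frac\theta\rho\Big)\sqrt N\omega.\tag{27}$$

For $i\in A'$, (24) gives $v_i(\psi_i(x')-\psi_i(x))\le|v_i|\omega$. Strong monotonicity of $\psi$ and (14) now yield

$$\sigma\|v_{A'}\|^2\le\sum_{i\in A'}v_i\big(\psi_i(x+v_{A'})-\psi_i(x)\big)\le\big(\sqrt N\omega+\ell\|v-v_{A'}\|\big)\|v_{A'}\|.$$

Since $\sigma>\theta\ell/\rho$, this inequality and (27) prove (12).

*Case 3).* Consider the cone of vectors $u$ for which each entry of $(u,Wu)$ is zero or has the sign of the corresponding entry of $(v,Wv)$. It is pointed and polyhedral, so $v=\sum_ju^j$ with each $u^j$ on an extreme ray. Let $z$ be the sum of those $u^j$ with $u^j_A\ne0$, and let $w=v-z$.

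Each entry of $(w,Ww)$ lies between zero and the corresponding entry of $(v,Wv)$. Hence $x+w$ and $x'-w$ belong to $\Omega$, and Step 2 applies. There is no cancellation among the $u^j$, so

$$\|z\|\le\chi\sum_j\|u_A^j\|_1=\chi\|v_A\|_1\le\chi\sqrt{|\mathcal J|}\,\|v_A\|.$$

By (26), $\|v\|\le(1+\theta/\rho)\chi\sqrt{|\mathcal J|}\,\|v_A\|$. Combining this with (25) proves (12). ■
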